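# KKL, small-set expansion, and Tribes in every group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoory, Linial, and Wigderson asked whether the phenomenon in the Kahn-Kalai-Linial (KKL) Theorem occurs in groups other than $\mathbb Z_2^n$. We give a necessary and sufficient condition for Cayley graphs whose generating set $U$ is closed under conjugation and whose spectral gap $\lambda$ is $o(1/\log^4(3|U|))$. The maximum influence of every boolean function beats the Poincaré bound by an unbounded factor exactly when sets of measure $O(\lambda)$ have edge expansion $\omega(\lambda)$. Gaps and expansion constants are taken with the best weights on the generators.

We also show that the gain in the original theorem is the largest possible. On every Cayley graph of every finite group $G$, some roughly balanced set has all of its influences within a factor $O(\log\min\{|U|,\log|G|\})$ of the Cheeger constant. Every large abelian group has a generating set for which a factor $\Omega(\log\log|G|)$ is needed. The group $S_n$ has a generating set of transpositions, not closed under conjugation, for which a factor $\Omega(\log\log n)$ is needed.

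## 1 Introduction

This paper has three parts. We:

- Prove a KKL Theorem for conjugation-closed Schreier graphs that needs only edge expansion of small sets, and a converse for Cayley graphs with small spectral gap.
- Construct an analogue of the Tribes function in every finite group. It shows that no Cayley graph gains more over its Cheeger constant than a logarithm of its degree.
- Find generating sets with an unbounded gain in all large abelian groups and in the symmetric groups.

### 1.1 The KKL Theorem on Schreier graphs

Let a finite group $G$ act transitively on a set $X$ with $|X|\ge2$, and write $x^g$ for the action. A generating set $U=U^{-1}$ defines the *Schreier graph* with edges $(x,x^u)$. The case $X=G$, $x^g=xg$ is a *Cayley graph*. Let $\mu$ be the uniform measure on $X$. The *influence* of $g\in G$ on $f:X\to\mathbb R$ is

$$\mathcal I_g[f]=\tfrac12\,\mathbf E_x\big[(f(x)-f(x^g))^2\big].$$

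We identify sets with their indicator functions, and call $A$ *roughly balanced* if $\frac14\le\mu(A)\le\frac34$. Our subject is the *KKL constant*

$$\kappa=\min_{\emptyset\ne A\ne X}\ \max_{u\in U}\ \frac{\mathcal I_u[A]}{\mathbf{Var}[A]}.$$

The elementary lower bounds on $\kappa$ replace the maximum by an average. For a probability distribution $w$ on $U$, put $\mathcal E_w=\sum_u w_u\mathcal I_u$. Define the *spectral gap* and the *Cheeger constant* by

$$\lambda=\max_w\min_{f}\frac{\mathcal E_w[f]}{\mathbf{Var}[f]},\qquad h=\max_w\min_{\emptyset\ne A\ne X}\frac{\mathcal E_w[A]}{\mathbf{Var}[A]},$$

where $f$ ranges over nonconstant real functions. Then $\lambda\le h\le\kappa$.

Uniform weights are optimal when the symmetries of the graph permute $U$ transitively. In general one has to optimize, since a uniform average can be made small merely by padding $U$ with redundant generators.

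For $\mathbb Z_2^n$ with its standard generators, $\lambda=h=2/n$. Kahn, Kalai, and Linial [KKL88] showed that $\kappa$ is larger. We quote their result in Talagrand's form [Tal94].

**KKL Theorem:** For nonconstant $f:\{0,1\}^n\to\{0,1\}$,
$$\sum_i\mathcal I_i[f]\ge\Omega(1)\cdot\mathbf{Var}[f]\cdot\log\frac1{\max_i\mathcal I_i[f]}.$$

This gives $\kappa=\Omega(\frac{\log n}{n})$, which is matched by the Tribes function of Ben-Or and Linial [BOL90]. Hoory, Linial, and Wigderson [HLW06] asked for the same phenomenon in other groups. O'Donnell and Wimmer [OW09] gave a sufficient condition. It uses the log-Sobolev constant $\rho$, the largest number such that $\mathcal E[f]\ge\frac12\rho\,\mathbf{Ent}[f^2]$ holds for uniform weights.

**O'Donnell-Wimmer Theorem:** If $U$ is closed under conjugation, then $\kappa\ge\Omega(\rho\log(1/\rho))$.

They later showed [OW13] that closure under conjugation cannot simply be dropped, and that there is no gain for $S_n$ with all transpositions. Further inequalities on Schreier graphs appear in [CL12, CCZ26]. The proofs of KKL-type bounds that we know, including [FS07, KKK+21], rest on a functional inequality such as hypercontractivity or the log-Sobolev inequality. They do not say which hypothesis is necessary, or whether another group could gain more than the cube.

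### 1.2 Small-set expansion

For $0<\delta\le\frac12$ define the *edge expansion profile* and the *spectral profile* by

$$\Phi(\delta)=\max_w\min_{0<\mu(S)\le\delta}\frac{\mathcal E_w[S]}{\mu(S)},\qquad \Lambda(\delta)=\max_w\min_{0<\mu(\operatorname{supp}f)\le\delta}\frac{\mathcal E_w[f]}{\|f\|_2^2}.$$

Both are $+\infty$ when $\delta<1/|X|$. We always have $\lambda/2\le\Lambda(\delta)\le\Phi(\delta)$.

**Theorem 1.1.** *In any Schreier graph with $U$ closed under conjugation, and for any $0<\delta\le\frac12$,*
$$\kappa\ \ge\ \tfrac1{75}\min\Big\{\sqrt{\lambda\delta},\ \sqrt{\Lambda(\delta)\,\Phi(\delta)}\Big\}.$$

This contains the O'Donnell-Wimmer bound quoted above (Section 2.3). The new feature is the factor $\Phi$, which concerns only sets. Cheeger's inequality cannot supply it, because it gives only $\Lambda\ge\Omega(\Phi^2)$. The factor matters because edge expansion is also what controls $\kappa$ from above.

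**Theorem 1.2.** *Let $R=\ln(3|U|)$ and $0<\delta\le\frac12$.*

*(a) In any Cayley graph, and in any Schreier graph with $U$ closed under conjugation, $\kappa\le O(\Phi(\delta)+R\delta)$.*

*(b) In any Cayley graph, if $\delta\le2^{-10}R^{-4}$, then $\kappa\le O(\Phi(\delta)+\delta)$.*

Together these give a criterion. Put
$$\sigma=\min_{0<\delta\le1/2}\max\{\delta,\Phi(\delta)\}.$$
When uniform weights are optimal, $\sigma$ is the least number such that some set of measure at most $\frac12$ has both measure and edge expansion at most $\sigma$.

**Corollary 1.3.** *In a Cayley graph with $U$ closed under conjugation, $\kappa\ge\Omega(\sqrt{\lambda\sigma})$. If also $\sigma\le2^{-10}R^{-4}$, then $\kappa\le O(\sigma)$. Hence along any sequence of such graphs with $\lambda R^4\to0$,*
$$\kappa/\lambda\to\infty\quad\Longleftrightarrow\quad\sigma/\lambda\to\infty .$$

Closure under conjugation is automatic in abelian groups. For every generating set of $\mathbb Z_2^n$ we have $h=\lambda$, since the characters are two-valued. In that case the corollary also decides when $\kappa/h\to\infty$. For $S_n$ with all transpositions, a point stabilizer has measure and expansion $O(1/n)=O(\lambda)$, which explains the absence of a gain.

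### 1.3 The size of the gain

Our next result makes no assumption on the group or on its generators.

**Theorem 1.4.** *In every Cayley graph,*
$$\kappa\le O\big(h\log(2m)\big),\qquad m=\min\{|U|,\log_2|G|\}.$$

The cube has $|U|=\log_2|G|=n$. So, up to a constant factor, it has the largest ratio $\kappa/h$ among all Cayley graphs of its degree, and among all Cayley graphs of its order.

We prove a stronger statement, Theorem 3.2, which bounds each generator separately. For the standard cube, a generator-by-generator construction of Tribes was given in [KLS+15].

### 1.4 Groups with a gain

The bound in terms of $|G|$ is attained in every abelian group, including the cyclic groups of prime order.

**Theorem 1.5.** *For every sufficiently large finite abelian group $G$, the maximum of $\kappa/h$ over its Cayley graphs is $\Theta(\log\log|G|)$.*

The symmetric group also has a gain, once we give up closure under conjugation.

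**Theorem 1.6.** *For every sufficiently large $n$, some set of transpositions generates $S_n$ and has a Cayley graph with $\kappa/h\ge\Omega(\log\log n)$.*

These two theorems are proved in Appendices A and B.

## 2 KKL from edge expansion

### 2.1 Preliminaries

For a set $A$ we have $\mathcal I_g[A]=\mu\{x\in A:x^g\notin A\}$. The following facts are immediate:

$$\mathcal I_{g^{-1}}[A]=\mathcal I_g[A],\qquad \mathcal I_{gg'}[A]\le\mathcal I_g[A]+\mathcal I_{g'}[A],\qquad \mathcal I_g[A\cup B]\le\mathcal I_g[A]+\mathcal I_g[B],$$
$$\mathcal I_g[A]\le\min\{\mu(A),2\mathbf{Var}[A]\},\qquad \mathbf E_{g\in G}\,\mathcal I_g[A]=\mathbf{Var}[A].$$

Write $L_gf(x)=f(x)-f(x^g)$. For $f\ge0$ there is the co-area formula
$$\int_0^\infty\mathcal I_g[\{f>s\}]\,ds=\tfrac12\|L_gf\|_1.\tag{1}$$

For the rest of Section 2, $U$ is closed under conjugation. The inner minima defining $\lambda,\Lambda,\Phi$ are concave in $w$, and are unchanged when $w$ is conjugated or inverted. Each therefore has a maximizer invariant under both operations. Fix $w$ to be the average of these three maximizers. Its parameters satisfy
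$$\lambda_w\ge\lambda/3,\qquad\Lambda_w\ge\Lambda(\delta)/3,\qquad\Phi_w\ge\Phi(\delta)/3 .$$

Generators $u,v$ will be drawn independently from $w$. Put $L=\mathbf E_uL_u$ and $H_t=e^{-tL}$. Then $L$ is self-adjoint and $\mathcal E_w[f]=\langle f,Lf\rangle$. Since $v\mapsto u^{-1}vu$ preserves $w$, each $L_u$ commutes with $L$ and $H_t$, as in [OW09].

Let $\Gamma(f)=\mathbf E_u(L_uf)^2$. We need the standard reverse Poincaré inequality (compare [KKRT16]).

**Lemma 2.1.** *If $f$ is $\{0,1\}$-valued, then $\Gamma(H_tf)\le\frac1{4t}$ pointwise.*

*Proof.* We have $2gLg-L(g^2)=\Gamma(g)$. Differentiating $H_s[(H_{t-s}f)^2]$ in $s$ therefore gives
$$H_t(f^2)-(H_tf)^2=\int_0^tH_s\Gamma(H_{t-s}f)\,ds .$$
By commutation and Jensen's inequality, the integrand is at least $\Gamma(H_tf)$. The left side is at most $\frac14$. □

### 2.2 Proof of Theorem 1.1

We follow the derivatives of $f$ along the heat flow, as in [CL12], and truncate them as in the spectral profile method [GMT06]. The new step is to apply edge expansion to the cubes of the truncated derivatives.

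Let $f:X\to\{0,1\}$ attain $\kappa$, and let $V=\mathbf{Var}[f]\le\frac14$. Define
$$a_u=L_uH_tf,\qquad \theta=\frac{\lambda_w}{8\kappa},\qquad b_u=(|a_u|-\theta)_+,\qquad J(t)=\mathbf E_u\|a_u\|_2^2 .$$
The functions $a_u$ and $b_u$ depend on $t$. Since $a_u=H_tL_uf$,
$$\|a_u\|_1\le\|L_uf\|_1\le2\kappa V.\tag{2}$$
So the support of $b_u$ has measure at most $2\kappa V/\theta\le4\kappa^2/\lambda_w$. If this exceeds $\delta$, then $\kappa\ge\frac12\sqrt{\lambda_w\delta}$ and we are done. We may thus assume that every $b_u$ is supported on measure at most $\delta$.

We have
$$J(t)=-\tfrac{d}{dt}\mathbf{Var}[H_tf]=2\mathcal E_w[H_tf]\ge2\lambda_w\mathbf{Var}[H_tf].$$
The function $J$ decreases to $0$, so there is a time $T$ with $J(T)=\lambda_wV$. Then $\mathbf{Var}[H_Tf]\le V/2$, and hence
$$\int_0^TJ(t)\,dt\ge V/2.\tag{3}$$
From $b_u^2\ge a_u^2-2\theta|a_u|$ and (2), we get for $t\le T$
$$\mathbf E_u\|b_u\|_2^2\ge J(t)-\tfrac12\lambda_wV\ge\tfrac12J(t).\tag{4}$$
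In particular some $b_u$ is nonzero, so $\Lambda_w$ and $\Phi_w$ are finite. We now bound $J$ on $(0,T]$ in two ways.

**Using the spectral profile.** Truncation does not increase $\mathcal E_w$. By (4),
$$-J'(t)=2\,\mathbf E_u\mathcal E_w[a_u]\ge2\,\mathbf E_u\mathcal E_w[b_u]\ge\Lambda_wJ(t).\tag{5}$$

**Using edge expansion.** Apply (1) to $b_u^3$. Then use $|\alpha^3-\beta^3|\le\frac32(\alpha^2+\beta^2)|\alpha-\beta|$ and the symmetry $(x,v)\leftrightarrow(x^v,v^{-1})$. This gives
$$\Phi_w\|b_u\|_3^3\le\tfrac12\,\mathbf E_v\|L_v(b_u^3)\|_1\le\tfrac32\,\mathbf E_{x,v}\big[a_u(x)^2\,|L_va_u(x)|\big].\tag{6}$$

Put $v'=u^{-1}vu$. Since $x^{vu}=x^{uv'}$, expanding both sides shows that
$$L_va_u(x)=a_v(x)-a_{v'}(x^u).$$
For fixed $u$, the element $v'$ has distribution $w$. So with $s(x)=\mathbf E_v|a_v(x)|$ we have
$$\mathbf E_v|L_va_u(x)|\le s(x)+s(x^u).$$
Average (6) over $u$, and use the symmetry $(x,u)\leftrightarrow(x^u,u^{-1})$, which preserves $a_u(x)^2$. By Lemma 2.1 and (2),
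$$\Phi_w\,\mathbf E_u\|b_u\|_3^3\le3\,\mathbf E_x\big[\Gamma(H_tf)(x)\,s(x)\big]\le\frac{3\kappa V}{2t}.$$
On the other hand, Cauchy-Schwarz with (2) and (4) gives
$$\mathbf E_u\|b_u\|_3^3\ge\frac{(\mathbf E_u\|b_u\|_2^2)^2}{\mathbf E_u\|b_u\|_1}\ge\frac{J(t)^2}{8\kappa V}.$$
Therefore
$$J(t)\le\kappa V\sqrt{\frac{12}{\Phi_wt}}.\tag{7}$$

To finish, apply (7) at time $t/2$ and (5) on $[t/2,t]$. By (3),
$$\frac V2\le\kappa V\sqrt{\frac{24}{\Phi_w}}\int_0^\infty t^{-1/2}e^{-\Lambda_wt/2}\,dt=\kappa V\sqrt{\frac{48\pi}{\Lambda_w\Phi_w}} .$$
So $\kappa\ge\frac1{25}\sqrt{\Lambda_w\Phi_w}\ge\frac1{75}\sqrt{\Lambda(\delta)\Phi(\delta)}$. □

### 2.3 Corollaries

If $f$ is supported on measure at most $\delta$, then $\mathbf{Ent}[f^2]\ge\|f\|_2^2\ln(1/\delta)$. Thus $\Phi(\delta)\ge\Lambda(\delta)\ge\frac12\rho\ln(1/\delta)$. Also $\lambda\ge\rho$ [DSC96]. Taking $\delta=\min\{\sqrt\rho,\frac12\}$ in Theorem 1.1 recovers $\kappa\ge\Omega(\rho\log(1/\rho))$.

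*Proof of Corollary 1.3, given Theorem 1.2.* Since $\sigma\le1$, we may take $\delta=\sigma/2$ in Theorem 1.1. Then $\Phi(\delta)\ge\sigma$ and $\Lambda(\delta)\ge\lambda/2$, so $\kappa\ge\Omega(\sqrt{\lambda\sigma})$. The upper bound is Theorem 1.2(b) at the $\delta$ attaining $\sigma$.

Now suppose $\lambda R^4\to0$. If $\sigma/\lambda\to\infty$, the lower bound gives $\kappa/\lambda\to\infty$. Otherwise $\sigma=O(\lambda)$ along a subsequence. There $\sigma R^4\to0$, so the upper bound gives $\kappa=O(\lambda)$. □

## 3 Tribes

### 3.1 Unions of small sets

Tribes is a union of small subcubes. We take a union of random translates of small sets, in the spirit of Talagrand's random DNF [Tal96].

In a Cayley graph a *translate* of $S$ is a set $aS$, and $\mathcal I_g[aS]=\mathcal I_g[S]$. In a conjugation-closed Schreier graph a translate is a set $S^a$, and $\mathcal I_g[S^a]=\mathcal I_{aga^{-1}}[S]$. Recall that $R=\ln(3|U|)$.

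**Lemma 3.1.** *(a) Let $(c_u)_{u\in U}$ be nonnegative numbers. Assume that the graph is a Cayley graph, or that $U$ is closed under conjugation and all the $c_u$ are equal. Let $\boldsymbol S$ be a random set with $0<\mu(\boldsymbol S)\le\frac12$ such that, for all $u\in U$,*
$$\mathbf E\big[\mathcal I_u[\boldsymbol S]/\mu(\boldsymbol S)\big]\le c_u,\qquad \mathcal I_u[\boldsymbol S]\le c_u/R\ \text{ almost surely}.$$
*Then some roughly balanced $A$ has $\mathcal I_u[A]\le10c_u$ for all $u\in U$.*

*(b) In a Cayley graph, if $0<\mu(S)\le\frac34$, then some roughly balanced $A$ has $\mathcal I_g[A]\le5\,\mathcal I_g[S]/\mu(S)$ for all $g\in G$.*

*Proof.* (a) Replace $\boldsymbol S$ by a uniformly random translate. This preserves the hypotheses. Reweight its law in proportion to $1/\mu(S)$ to obtain $\boldsymbol T$, and put $p=1/\mathbf E[1/\mu(\boldsymbol S)]$. Every point lies in $\boldsymbol T$ with probability $p$, and $\mathbf E\,\mathcal I_u[\boldsymbol T]\le pc_u$.

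Take $N=\lceil4/p\rceil\le5/p$ independent copies $\boldsymbol T_j$. The expected uncovered measure is at most $e^{-4}$. So their union has measure at least $\frac14$ with probability greater than $0.9$.

Let $\boldsymbol Z_u=\sum_j\mathcal I_u[\boldsymbol T_j]$. It vanishes if $c_u=0$. Otherwise, the inequality $e^y\le1+(e-1)y$ on $[0,1]$ gives
$$\mathbf E\,e^{R\boldsymbol Z_u/c_u}\le e^{5(e-1)R}\le e^{9R}.$$
Hence $\mathbf{Pr}[\boldsymbol Z_u>10c_u]\le e^{-R}=1/(3|U|)$.

Fix an outcome in which the union has measure at least $\frac14$ and $Z_u\le10c_u$ for all $u$. Let $A$ be the first partial union of measure at least $\frac14$. Its measure is at most $\frac34$, and $\mathcal I_u[A]\le Z_u$.

(b) If $\mu(S)\ge\frac14$, take $A=S$. Otherwise use the same construction with translates of $S$. The sum of their influences is exactly $N\,\mathcal I_g[S]$, so no tail bound is needed. □

### 3.2 Proof of Theorem 1.2

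Write $\Phi=\Phi(\delta)$, which we may assume is finite. By the minimax theorem there is a random set $\boldsymbol S_0$ with $0<\mu(\boldsymbol S_0)\le\delta$ and
$$\mathbf E\big[\mathcal I_u[\boldsymbol S_0]/\mu(\boldsymbol S_0)\big]\le\Phi\qquad\text{for all }u\in U.$$
Since $\mathcal I_u[\boldsymbol S_0]\le\delta$, Lemma 3.1(a) with $c_u=\Phi+R\delta$ proves (a).

For (b), we intersect two such sets. Either the intersection is much smaller, or the sets have enough in common that we can smooth them.

Let $\boldsymbol S_1$ be an independent copy of $\boldsymbol S_0$. Choose $\boldsymbol x_i$ uniformly in $\boldsymbol S_i$, and put
$$\boldsymbol T=\boldsymbol x_0^{-1}\boldsymbol S_0\cap\boldsymbol x_1^{-1}\boldsymbol S_1 .$$
This set contains $1$.

We claim that if $\boldsymbol y$ is uniform in $\boldsymbol T$, then $\boldsymbol y^{-1}\boldsymbol T$ has the same law as $\boldsymbol T$. Indeed, as $y$ ranges over $T$, the pair $(x_0y,x_1y)$ ranges over the pairs in $S_0\times S_1$ with the same value of $x_1x_0^{-1}$. So $(\boldsymbol x_0\boldsymbol y,\boldsymbol x_1\boldsymbol y)$ is again uniform on $\boldsymbol S_0\times\boldsymbol S_1$, and the set it defines is $\boldsymbol y^{-1}\boldsymbol T$. The claim gives
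$$\mathbf E\big[\mathcal I_u[\boldsymbol T]/\mu(\boldsymbol T)\big]=\mathbf{Pr}[u\notin\boldsymbol T]\le2\Phi .$$

Suppose $\mu(\boldsymbol T)\le\delta/R$ with probability at least $\frac12$. Then we condition on this event and apply Lemma 3.1(a) with $c_u=4\Phi+\delta$.

Otherwise, let $\mathbf E^*$ denote expectation conditioned on $\mu(\boldsymbol T)>\delta/R$. Define a probability density on $G$ by
$$P(g)=\mathbf E^*\left[\frac{\mathbf 1_{\boldsymbol T}(g)}{\mu(\boldsymbol T)}\right]=\mathbf E^*\left[\frac{\mu\{y\in\boldsymbol T:yg\in\boldsymbol T\}}{\mu(\boldsymbol T)^2}\right].$$
The two expressions agree by the claim. Replacing $g$ by $gu$ changes the last numerator by at most $\mathcal I_u[\boldsymbol T]$. On average over $g$, the change is at most $2\mu(\boldsymbol T)\mathcal I_u[\boldsymbol T]$. Hence
$$\|L_uP\|_\infty\le\epsilon:=4\Phi R/\delta,\qquad\|L_uP\|_1\le8\Phi .\tag{8}$$

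Next we show that $P$ is concentrated on a small set. Let $q(g)=\mathbf{Pr}[g\in\boldsymbol x_0^{-1}\boldsymbol S_0]$ and $W=\{q\ge\frac1{8R}\}$. Since $\mathbf E_g\,q(g)\le\delta$,
$$\mu(W)\le8R\delta,\qquad \mathbf E\,\mu(\boldsymbol T\setminus W)=\mathbf E_g\big[q(g)^2\mathbf 1_{g\notin W}\big]\le\frac{\delta}{8R}.$$
So the mass of $P$ outside $W$ is at most $2\cdot\frac R\delta\cdot\frac\delta{8R}=\frac14$.

Put $s_0=1/(32R\delta)$ and $B_s=\{P>s\}$. Then $\mu(B_{s_0})\le32R\delta\le\frac12$, and
$$\int_{s_0}^\infty\mu(B_s)\,ds\ge\tfrac34-s_0\mu(W)\ge\tfrac12 .$$
Choose $\boldsymbol s\ge s_0$ with density proportional to $\mu(B_s)$. By (1) and (8),
$$\mathbf E\big[\mathcal I_u[B_{\boldsymbol s}]/\mu(B_{\boldsymbol s})\big]\le8\Phi .$$

By (8) again, $\max_u\mathcal I_u[B_s]\le\mu\{s<P\le s+\epsilon\}$. The integral of the right side over $s\ge s_0$ is at most $\epsilon\mu(B_{s_0})\le128R^2\Phi$. By Markov's inequality, with probability at least $\frac12$,
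$$\max_u\mathcal I_u[B_{\boldsymbol s}]\le512R^2\Phi\,\mu(B_{\boldsymbol s})\le2^{14}R^3\delta\,\Phi\le16\Phi/R .$$
Condition on this event and apply Lemma 3.1(a) with $c_u=16\Phi$. □

### 3.3 Tribes in every group

By the minimax theorem, some distribution on nonempty proper subsets of $G$ has $\mathbf E[\mathcal I_u/\mathbf{Var}]\le h$ for every $u\in U$. So Theorem 1.4 follows from the next statement.

**Theorem 3.2.** *In a Cayley graph, let $(p_B)$ be a probability distribution on nonempty proper subsets of $G$, and put*
$$D(g)=\sum_Bp_B\frac{\mathcal I_g[B]}{\mathbf{Var}[B]}.$$
*Then, with $m=\min\{|U|,\log_2|G|\}$, there is one roughly balanced set $A$ such that*
$$\mathcal I_u[A]\le80\ln(80m^2)\cdot D(u)\qquad\text{for all }u\in U.$$

One may take $U=G$, which bounds every group element at once.

*Proof.* The function $D$ satisfies $D(gg')\le D(g)+D(g')$, takes values in $[0,2]$, and has mean $1$. Let $Q_r=\{g:D(g)<r\}$. The last two properties give $\mu(Q_{1/2})\le\frac23$. Put $\eta=1/(80m^2)$. We distinguish two cases by the size of $Q_{1/4}$.

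**Case 1: $\mu(Q_{1/4})>\eta$.** We choose a ball with a regular radius, as Bourgain did for Bohr sets [Bou99].

Let $K=8\ln(1/\eta)$. The function $\ln\mu(Q_r)-Kr$ is lower semicontinuous, so it has a minimizer $r$ in $[\frac14,\frac12]$. Comparison with the value at $\frac12$ gives $K(\frac12-r)\le\ln(1/\eta)$, so $r\ge\frac38$. Minimality then gives
$$\mu(Q_{r-t})\ge e^{-Kt}\mu(Q_r)\qquad(0\le t\le\tfrac18).$$
If $x\in Q_{r-D(g)}$, then $xg\in Q_r$. So for $D(g)\le\frac18$,
$$\mathcal I_g[Q_r]\le\mu(Q_r)-\mu(Q_{r-D(g)})\le KD(g)\,\mu(Q_r).$$
The bound $\mathcal I_g[Q_r]\le KD(g)\mu(Q_r)$ is trivial when $D(g)>\frac18$. Lemma 3.1(b) finishes this case.

**Case 2: $\mu(Q_{1/4})\le\eta$.** Here we build small sets from a random partition.

Let $\beta=4\ln(1/\eta)$. Independently for each pair $(B,a)$ with $a\in G$, select the cut $aB$ with probability
$$1-\exp\left(-\frac{\beta p_B}{2|G|\,\mathbf{Var}[B]}\right).$$
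The selected cuts divide $G$ into cells. Exactly $2|G|\,\mathcal I_g[B]$ choices of $a$ make $aB$ separate $x$ from $xg$. So these two points share a cell with probability $e^{-\beta D(g)}$.

Let $\boldsymbol S$ be the cell of a uniformly random point. Then
$$\mathbf E\,\mu(\boldsymbol S)=\mathbf E_g\,e^{-\beta D(g)}\le2\eta,\qquad \mathbf E\big[\mathcal I_g[\boldsymbol S]/\mu(\boldsymbol S)\big]=1-e^{-\beta D(g)}\le\beta D(g).\tag{9}$$

To control all generators at once, we use the cube-doubling argument of Babai and Szemerédi [BS84]. A related pigeonhole argument is used to sparsify Cayley graphs in [HLM+25].

Start with $C=\{1\}$ and scan $U$ in nondecreasing order of $D$. Whenever $u\notin C^{-1}C$, record $u$ and replace $C$ by $C\cup Cu$. Each such step doubles $|C|$. So the recorded elements $u_1,\dots,u_\ell$ number at most $m$. At the end $U\subseteq C^{-1}C$, so $|U|\le4^m$ and $R\le\frac52m$.

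Each $u\in U$ lies in $C^{-1}C$ as soon as it has been scanned. It is therefore a word in the recorded elements with $D(u_i)\le D(u)$, in which each appears at most twice, counting inverses. Define
$$\boldsymbol Y=\sum_{i:\,D(u_i)>0}\frac{\mathcal I_{u_i}[\boldsymbol S]}{D(u_i)\,\mu(\boldsymbol S)} .$$
By (9), $\mathbf E\,\boldsymbol Y\le\beta m$, and elements with $D=0$ almost surely have no influence on $\boldsymbol S$. Subadditivity gives
$$\mathcal I_u[\boldsymbol S]\le2D(u)\,\boldsymbol Y\mu(\boldsymbol S)\qquad\text{for all }u\in U .$$

With probability at least $\frac12$, both $\boldsymbol Y\le4\beta m$ and $\mu(\boldsymbol S)\le8\eta$. Condition on this event, and put $c_u=2\beta D(u)$. Then
$$\mathbf E\big[\mathcal I_u[\boldsymbol S]/\mu(\boldsymbol S)\big]\le c_u,\qquad \mathcal I_u[\boldsymbol S]\le32m\eta\,c_u\le c_u/R .$$
Lemma 3.1(a) gives a roughly balanced $A$ with $\mathcal I_u[A]\le20\beta D(u)$, as required. □

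## 4 Remaining results and open questions

The appendices prove Theorems 1.5 and 1.6. Three questions remain open.

First, Corollary 1.3 compares $\kappa$ with $\lambda$ and leaves a quadratic gap between its two bounds. We have no criterion for $\kappa/h\to\infty$ when $h\gg\lambda$, or when $U$ is not closed under conjugation.

Second, Theorem 1.4 is proved only for Cayley graphs. We do not know whether it holds for all conjugation-closed Schreier graphs.

Third, the largest value of $\kappa/h$ over Cayley graphs of $S_n$ lies between $\Omega(\log\log n)$ and $O(\log n)$, and we do not know its order.

## A Abelian groups

We prove Theorem 1.5. The upper bound is Theorem 1.4.

**Passing to a quotient.** Let $\bar G$ be a nontrivial quotient of $G$, with generating set $\bar U$ and parameters $\bar h,\bar\kappa$. Let $U$ be the preimage of $\bar U\cup\{0\}$. Pulling sets back shows that $h\le\bar h$.

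We claim that $\kappa\ge\bar\kappa/8$. Since $\bar\kappa\le2$, we may assume $\kappa\le\frac14$. Let $f$ attain $\kappa$, with variance $V$. The average influence of the kernel equals the average variance of $f$ on its cosets, and is at most $\kappa V$. So rounding $f$ to its majority value on each coset changes it on measure at most $2\kappa V$. The resulting function on $\bar G$ has influences at most $3\kappa V$ and variance at least $V/2$. This proves the claim.

If $G$ has rank $r$ and exponent $M$, then $M^r\ge|G|$. So $r$ or $\log_2M$ is at least $\sqrt{\log_2|G|}$. The group $G$ has $\mathbb Z_M$ as a quotient, and also $\mathbb Z_p^r$ for some prime $p$. It therefore suffices to obtain ratios $\Omega(\log r)$ for $\mathbb Z_p^r$ and $\Omega(\log\log M)$ for $\mathbb Z_M$.

In both cases we use binary digits, as in [BKK+92]. The KKL Theorem applies to the digits of a boolean step function on $[0,1)^r$: truncating to $N$ digits changes the function on measure $O(2^{-N})$, and we let $N\to\infty$.

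**The group $\mathbb Z_p^r$** (compare [OW13]). Use the generators $\pm e_j$. A half-arc in a random coordinate shows that $h=O(1/(pr))$.

Let $f$ attain $\kappa$, and put $F(t)=f(\lfloor pt_1\rfloor,\dots,\lfloor pt_r\rfloor)$. Adding $2^{-s}$ to $t_j$ modulo $1$ advances $\lfloor pt_j\rfloor$ by a nonnegative integer of mean $p2^{-s}$. This integer is independent of all the integer parts. A digit flip is a shift by $\pm2^{-s}$, so digit $s$ of $t_j$ has influence at most $2p2^{-s}\kappa V$.

The KKL Theorem gives $pr\kappa\ge\Omega(\log\frac1{p\kappa})$. Hence $\kappa\ge\Omega(\frac{\log r}{pr})$.

**The group $\mathbb Z_M$.** Let $k=\lfloor\log_2M\rfloor$. Use the generators $\pm\lfloor M2^{-s}\rfloor$ and $\pm\lceil M2^{-s}\rceil$ for $1\le s\le k$. They include $1$.

Put $F(t)=f(\lfloor Mt\rfloor)$. By the same reasoning, digit $s$ has influence at most $2\kappa V\min\{1,M2^{-s}\}$. The KKL Theorem gives $k\kappa\ge\Omega(\log\frac1\kappa)$, so $\kappa\ge\Omega(\frac{\log k}k)$.

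For $i\le k/2$, let $A_i$ be the set of $x$ for which digit $i$ of $x/M$ is $1$. These sets are roughly balanced. On the circle, a shift by $2^{-s}$ changes digit $i$ with probability $2^{i-s}$ if $i\le s$, and never if $i>s$. Discretization adds $O(2^i/M)$. So $\sum_i\mathcal I_u[A_i]=O(1)$ for every generator $u$, and $h=O(1/k)$. □

## B The symmetric group

We prove Theorem 1.6. Let $k=\lfloor\frac12\log_2n\rfloor$. Fix labels $c:[n]\to\{0,1\}^k$, each used within $1$ of $n/2^k$ times. Let $U$ consist of the transpositions $(ab)$ for which $c(a)$ and $c(b)$ differ in at most one bit. These generate $S_n$.

The sets $A_j=\{\pi:c(1^\pi)_j=1\}$, for $j\in[k]$, are roughly balanced. Each generator has influence $1/n$ on at most one of them and none on the others. So $h=O(\frac1{nk})$.

By Lemma 3.1(b), some roughly balanced $f$ has all influences at most $\tau=5\kappa$. We must show that $n\tau\ge\Omega(\frac{\log k}k)$, and we may assume $n\tau\le\frac{\log k}k$. We transfer $f$ to a cube, using a coupling of the kind in [BKLM21].

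The *word* of $\pi$ is $z=(c(i^\pi))_{i\in[n]}$. Let $\mathcal Z$ be the set of all such words. Let $\bar f(z)$ be the average of $f$ over the permutations with word $z$. Write $d$ for Hamming distance on the $nk$ bits.

**Lemma B.1.** *Suppose the law of $(\boldsymbol z,\boldsymbol z')\in\mathcal Z^2$ is invariant under simultaneous permutations of the $n$ entries. Then*
$$\mathbf E|\bar f(\boldsymbol z)-\bar f(\boldsymbol z')|\le4\tau\,\mathbf E\,d(\boldsymbol z,\boldsymbol z').$$

*Proof.* Given $(z,z')$, choose $\boldsymbol\pi$ uniformly with word $z$. Independently choose $\boldsymbol\alpha$ uniformly among the permutations that satisfy $z_{i^\alpha}=z_i'$ for all $i$ and fix each $i$ with $z_i=z_i'$. Then $\boldsymbol\alpha\boldsymbol\pi$ is uniform with word $z'$.

Put $\boldsymbol g=\boldsymbol\pi^{-1}\boldsymbol\alpha\boldsymbol\pi$. Permuting the entries multiplies $\boldsymbol\pi$ on the left and leaves $\boldsymbol g$ unchanged. So $\boldsymbol\pi$ is uniform and independent of $\boldsymbol g$.

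Each cycle of $g$ is a product of transpositions $(a\ a^g)$, each used at most once. A transposition whose labels are at distance $\ell\ge1$ is a product of $2\ell-1$ generators. So $g$ is a product of at most $2d(z,z')$ generators. By Jensen's inequality,
$$\mathbf E|\bar f(\boldsymbol z)-\bar f(\boldsymbol z')|\le\mathbf E|f(\boldsymbol\pi)-f(\boldsymbol\pi\boldsymbol g)|=2\,\mathbf E\,\mathcal I_{\boldsymbol g}[f]\le4\tau\,\mathbf E\,d(\boldsymbol z,\boldsymbol z').\qquad\square$$

Let $\boldsymbol y$ be uniform in $(\{0,1\}^k)^n$. Round it to a uniformly random $\boldsymbol z\in\mathcal Z$ that agrees with it in as many entries as possible. By symmetry $\boldsymbol z$ is uniform. The number of changed entries is half the total discrepancy in the label counts. Its expectation is at most
$$\tfrac12\,2^k\big(\sqrt{n2^{-k}}+1\big)\le n^{3/4}.$$
Define $F(y)=\mathbf E[\bar f(\boldsymbol z)\mid\boldsymbol y=y]$, a $[0,1]$-valued function on $nk$ bits.

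Two permutations with the same word differ by a product of fewer than $n$ generators. So $\mathbf E|f(\boldsymbol\pi)-\bar f(\boldsymbol z)|\le2n\tau$ when $\boldsymbol\pi$ is uniform with word $\boldsymbol z$. Lemma B.1, applied to two independent roundings of the same $\boldsymbol y$, gives $\mathbf E|\bar f(\boldsymbol z)-F(\boldsymbol y)|\le8\tau kn^{3/4}$. Both bounds are $o(1)$, so
$$\mathbf{Var}[F]\ge\tfrac3{16}-o(1).\tag{10}$$

Let $\epsilon=k^{-1/2}$. For $j\in[k]$, form $\boldsymbol y'$ by flipping bit $j$ of each entry of $\boldsymbol y$ independently with probability $\epsilon$. Put
$$F_j(y)=F(y)-\mathbf E[F(\boldsymbol y')\mid\boldsymbol y=y].$$
Lemma B.1, applied to independent roundings of $\boldsymbol y$ and $\boldsymbol y'$, gives for large $n$
$$\|F_j\|_1\le4\tau(\epsilon n+2kn^{3/4})\le5\epsilon n\tau=:\eta .$$
For a set $S$ of bits, let $S_j$ be the part of $S$ in label coordinate $j$. The Fourier coefficients of $F_j$ are
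$$\widehat{F_j}(S)=\big(1-(1-2\epsilon)^{|S_j|}\big)\widehat F(S).$$

We finish with the argument of [KKL88]. Let $t=\frac18\log_3k$. Since $|F_j|\le1$, the Bonami-Beckner inequality [OD14] gives
$$\sum_S3^{-|S|}\widehat{F_j}(S)^2\le\|F_j\|_{4/3}^2\le\eta^{3/2}.$$
Summing over $j$,
$$\sum_{0<|S|\le t}\widehat F(S)^2\le\frac{3^t\,k\,\eta^{3/2}}{4\epsilon^2}=O\big(k^{-1/8}\log^{3/2}k\big)=o(1).$$
For $|S|>t$ and large $n$,
$$\sum_j\big(1-(1-2\epsilon)^{|S_j|}\big)\ge1-(1-2\epsilon)^{|S|}\ge\epsilon t .$$
Also $\sum_j\langle F,F_j\rangle\le k\eta$. Therefore
$$\sum_{|S|>t}\widehat F(S)^2\le\frac{5kn\tau}{t}.$$
Together with (10), this gives $n\tau\ge\Omega(t/k)$. Hence $\kappa/h\ge\Omega(\log k)=\Omega(\log\log n)$. □
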